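# Limit Sets of Time Average Replicator Dynamics in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

We determine the limit sets of time averages of interior replicator orbits in finite two-person zero-sum games, allowing finitely many mixed strategies to be added as new pure strategies. Normalize the value to zero and let $r$ be the rank of the payoff matrix on the strategies used in equilibrium. If $r\le1$, the averages converge. If $r\ge2$, their limit sets, read in the original game, are exactly the nonempty compact connected sets of equilibria with maximal support.

Key words: replicator dynamics; best-reply dynamics; zero-sum game; time average; internally chain transitive set; horseshoe

MSC2020 subject classification: Primary: 91A22; secondary: 37D05

## 1. Presentation.

Consider a zero-sum game with finite strategy sets $K^1,K^2$, payoff matrix $A$ for player 1, and state space $M=\Delta(K^1)\times\Delta(K^2)$. The *replicator dynamics* for $z_t=(x_t,y_t)$ reads

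$$\dot x^i=x^i\big[(Ay)^i-xAy\big],\qquad \dot y^j=y^j\big[xAy-(xA)^j\big]\quad\text{(RD)},\tag{1}$$

and the *best-reply dynamics* is

$$\dot z\in \mathrm{BR}(z)-z\quad\text{(BRD)}.\tag{2}$$

Hofbauer, Sorin, and Viossat [11] proved that, in any two-person game and along any interior orbit of (RD), the limit set of the time average $Z_t=\frac1t\int_0^tz_s\,ds$ is internally chain transitive (ICT) for (BRD). In a zero-sum game the global attractor of (BRD) is the set $E$ of equilibria (Hofbauer and Sorin [10]), and each of its points is a constant solution. The ICT sets are therefore the *continua*, that is, the nonempty compact connected sets, contained in $E$.

One would expect a much stronger conclusion in this class, namely that $Z_t$ converges to a single equilibrium. For the Euclidean analogue of (RD), this holds by the nonlinear ergodic theorem of Baillon and Brézis [3]; see Hynd [12]. For (RD) itself it holds for almost all orbits when there is a completely mixed equilibrium (§7).

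We show that no such improvement is possible, and that the result of [11] has a converse. Call *extension* of $A$ a game obtained by adding finitely many mixed strategies as new pure strategies. It has the same reduced normal form as $A$ (Kohlberg and Mertens [13]), and its best-reply dynamics projects onto that of $A$. Let $r$ be the rank of $A$, normalized to value zero and restricted to the strategies used in some equilibrium. Our result is the following.

*If $r\le1$, all interior time averages converge, in every extension. If $r\ge2$, the limit sets of interior time averages in extensions, projected to $M$, are exactly the ICT sets of* (BRD) *that consist of equilibria with maximal support. A single extension realizes all such sets lying in a given compact set of these equilibria.*

Divergent averages are familiar outside the zero-sum class, where they come from heteroclinic cycles on the boundary (Gaunersdorfer and Hofbauer [8]). In zero-sum games, convergence of averages to the set $E$ was extended to regularized learning by Mertikopoulos and Sandholm [15], and recurrence was studied by Mertikopoulos et al. [14]. Yin et al. [21] describe periodic orbits and their averages for four strategies. Moon [16] gives zero-sum games where discrete fictitious play does not converge to a point. We know of no earlier zero-sum example with a divergent replicator average.

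The proof rests on the Hamiltonian structure of (RD) (Hofbauer [9]), for which Sato et al. [18] observed chaos numerically. Using the logit representation of [11], we choose the added strategies so that the Hamiltonian imitates a convex billiard. The billiard has back-and-forth motions between which an orbit can switch at will, and each of them makes the players use a different strategy profile on average. Andrade et al. [1] approximate general flows by replicator equations, but with a freely chosen payoff matrix. Here the reduced normal form is fixed and zero-sum.

## 2. Zero-sum games and their extensions.

Adding a constant to $A$, assume that the value is $0$. A pure strategy is *essential* if some equilibrium uses it. Let $I\subset K^1$ and $J\subset K^2$ be the sets of essential strategies, and put

$$E^\circ=\{(x,y)\in E;\ \operatorname{supp}x=I,\ \operatorname{supp}y=J\},\qquad r=\operatorname{rank}(A_{ij})_{i\in I,\,j\in J}.$$

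We split vectors into essential and inessential coordinates as $x=x_I+x_\perp$ and $y=y_J+y_\perp$.

For an inessential strategy $l$, define a linear form $\zeta_l$ by $\zeta_l(x,y)=(Ay)^l$ if $l$ is a row, and $\zeta_l(x,y)=-(xA)^l$ if $l$ is a column. Then $\zeta_l\le0$ on $E$. By strict complementarity (Bohnenblust et al. [6]), there are $z^*=(x^*,y^*)\in E^\circ$ and $c>0$ such that

$$\zeta_l(z^*)\le-c\quad\text{for every inessential } l.\tag{3}$$

Choose surjective linear maps $\alpha:\mathbb R^I\to\mathbb R^r$ and $\beta:\mathbb R^J\to\mathbb R^r$ with

$$xAy=\langle\alpha x,\beta y\rangle,\qquad x\in\mathbb R^I,\ y\in\mathbb R^J.\tag{4}$$

Essential strategies earn $0$ against every optimal strategy, so $\alpha x=\beta y=0$ on $E$.

An *extension* is given by finite families $(m_g)$ in $\Delta(K^1)$ and $(n_{g'})$ in $\Delta(K^2)$, which contain all pure strategies and may have repetitions. Its payoff matrix is $(m_gAn_{g'})$, and its states are read in $M$ through

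$$\pi(\tilde x,\tilde y)=\Big(\sum_g\tilde x^gm_g,\ \sum_{g'}\tilde y^{g'}n_{g'}\Big).$$

Its equilibrium set is $\pi^{-1}(E)$, and its essential strategies are those supported in $I$ or $J$. Hence it has the same $r$ as $A$, and $\pi$ sends its equilibria of maximal support into $E^\circ$.

Let $L$ be the logit map, $L^k(U)=\exp U^k/\sum_j\exp U^j$. By [11, §4], the interior solutions of (RD) are the curves $(L(U^1),L(U^2))$ for which each coordinate of $U^1$ and $U^2$ has as derivative the current payoff of the corresponding strategy.

**PROPOSITION 2.1.** *For every interior orbit of* (RD) *in a zero-sum game, the limit set of $Z_t$ is a continuum in $E^\circ$. If $r\le1$, it is a point.*

PROOF. The limit set is a continuum, and it lies in $E$ by [11, §5]. Let $\chi_t$ be the total weight of the inessential strategies. The usual Lyapunov function $R=-\sum_ix^{*i}\log x^i-\sum_jy^{*j}\log y^j$ satisfies, by (3),

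$$\dot R=xAy^*-x^*Ay\le-c\chi_t .$$

Thus $R$ converges and the essential frequencies are bounded away from $0$. This proves the first assertion. Moreover, $\chi_t$ is integrable and Lipschitz, so it tends to $0$.

Put $p_t=\int_0^t\beta y_J$ and $q_t=\int_0^t\alpha x_I$. By (4), the essential frequencies are proportional to $\exp(a_t^i+\langle\alpha_i,p_t\rangle)$ and $\exp(b_t^j-\langle\beta_j,q_t\rangle)$, where $\alpha_i,\beta_j$ are the columns of $\alpha,\beta$. The vectors $a_t,b_t$ converge because $\chi_t$ is integrable. If $r=0$, the orbit itself converges.

Let $r=1$. Since $\alpha x^*=\beta y^*=0$, both $\alpha$ and $\beta$ have entries of both signs. Hence $(q_t,p_t)$ is bounded, and

$$H(q,p)=\log\sum_{i\in I}\exp(a^i_\infty+\alpha_ip)+\log\sum_{j\in J}\exp(b^j_\infty-\beta_jq)$$

is strictly convex and coercive. We have

$$\dot q=\partial_pH+o(1),\qquad \dot p=-\partial_qH+o(1),\qquad R=H+\text{const}+o(1).$$

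Every weak limit of the occupation measures of $(q_t,p_t)$ is therefore invariant under the Hamiltonian flow of $H$, and is carried by one fixed level set of $H$. This level set is a point or a periodic orbit, so it carries only one invariant probability. The occupation measures converge, and so does $Z_t$. □

Applied to an extension, the proposition shows that projected limit sets are continua in $E^\circ$, and points if $r\le1$. We now prepare the converse.

## 3. Logit rule and convex functions.

Logarithms of sums of exponentials approximate convex functions uniformly on compact sets (Calafiore et al. [7]). We need two derivatives as well, and we need to know where the logit weights concentrate.

**PROPOSITION 3.1.** *Let $F$ be smooth on $\mathbb R^r$ with positive definite Hessian, let $\mathcal K$ be a closed ball, and let $\sigma>0$. For every large $\lambda$ there are a finite set $\mathcal G\subset\mathbb R^r$ and constants $c_g$ such that the weights*

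$$\nu(q)=L\big((c_g+\lambda\langle\nabla F(g),q\rangle)_{g\in\mathcal G}\big)$$

*have the following properties on $\mathcal K$:*

(i) *$\sum_g\nu^g(q)\nabla F(g)$ is within $\sigma$ of $\nabla F(q)$ in the $C^1$ norm;*

(ii) *the points $g$ with $|g-q|>\sigma$ have total weight less than $\sigma$.*

PROOF. Take a cube containing $\mathcal K$ in its interior, and put $c_g=\lambda(F(g)-\langle\nabla F(g),g\rangle)$. First let $g$ range over the whole cube, with density proportional to $\exp(c_g+\lambda\langle\nabla F(g),q\rangle)$. This density is also proportional to

$$\exp\big(-\lambda[F(q)-F(g)-\langle\nabla F(g),q-g\rangle]\big).$$

The bracket is at least a constant times $|g-q|^2$, and equals $\frac12\langle\nabla^2F(q)(g-q),g-q\rangle+O(|g-q|^3)$. By dominated convergence, $\sqrt\lambda(g-q)$ tends in law, with all its moments, to a centered Gaussian of covariance $\nabla^2F(q)^{-1}$. The convergence is uniform on $\mathcal K$.

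Thus the mean of $|g-q|^2$ tends to $0$, and the mean of $\nabla F(g)$ tends to $\nabla F(q)$. The derivative of the latter mean with respect to $q$ is

$$\lambda\operatorname{Cov}(\nabla F(g))\longrightarrow\nabla^2F\,(\nabla^2F)^{-1}\,\nabla^2F=\nabla^2F(q).$$

Now fix a large $\lambda$ and replace the integrals by Riemann sums over a fine grid $\mathcal G$. This gives (i), and Chebyshev's inequality gives (ii). □

## 4. A convex billiard.

Throughout this section $r\ge2$. We construct a horseshoe in the cross form of Shilnikov [19], by a version of the anti-integrable limit of Aubry and Abramovici [2]. For the general relation between billiards and steep potentials, see Rapoport et al. [17].

### 4.1. Sections and links.

Fix $N\ge1$, an angle $0<\gamma\le\pi/(N+2)$, and $\rho>0$. Consider the points

$$a_k=(-1)^k(\cos k\gamma,\sin k\gamma,0,\dots,0)\in\mathbb R^r,\qquad k=0,\dots,N.$$

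*Edge $k$* is the segment $[a_{k-1},a_k]$. The $N$ edges have length $2\cos(\gamma/2)$ and are pairwise nonparallel. An oriented edge $e$ has a tail $e^-$, a head $e^+$, and a unit direction $d_e$, which makes the angle $\gamma/2$ with the vector $e^+$.

A *transition* $e\to f$ is a pair of oriented edges with $f^-=e^+$. It is a *reversal on edge $k$* if $e$ and $f$ are the two orientations of that edge. A *walk* is an infinite sequence $e_0\to e_1\to\cdots$. From any oriented edge, any edge can be reached in at most $N$ transitions.

Let $\Sigma_e$ be the set of $(q,p)\in\mathbb R^r\times\mathbb R^r$ such that $q$ is equidistant from $e^-$ and $e^+$, and $\langle p,d_e\rangle>0$. We use coordinates $(s,u,v)$ on $\Sigma_e$. Here $v=|p|$, and $s,u\in d_e^\perp$ are such that the line $q+\mathbb Rp$ passes through $e^-+\rho s$ and $e^++\rho u$. Identify each $d_e^\perp$ isometrically with $\mathbb R^{r-1}$, and let $B$ be the closed ball of radius $1/2$ in this space.

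Consider a vector field in the variables $(q,p,w)$, where the auxiliary vector $w$ may be absent. Put $\omega=(v,w)$. Let $\Omega$ be a closed convex set of values of $\omega$ with nonempty interior, and let $\|\omega\|$ be a Euclidean norm. Triples are measured by $\max(|s|,|u|,\|\omega\|)$.

We say that the field *satisfies* (H) *over $\Omega$* if each transition $e\to f$ has a bounded $C^1$ map

$$G_{ef}:(s,u',\omega)\in B\times B\times\Omega\longmapsto(G^u,G^s,G^\omega)$$

with the following two properties.

(H1) The orbit of the point $(s,G^u,\omega)$ of $\Sigma_e$ meets $\Sigma_f$ transversally at $(G^s,u',\omega+G^\omega)$, after a time in $(1,3)$ that is a $C^1$ function of $(s,u',\omega)$. The field is smooth near this piece of orbit, which we call a *link*.

(H2) $\sup|G^u|<1/2$, $\ \sup|G^s|<1/2$, and $\sup\|DG_{ef}\|<1/8$.

### 4.2. Properties of (H).

**PROPOSITION 4.1.** *Suppose that a field satisfies* (H) *over $\{|v-1|\le\tau\}$, and that the field, the maps $G_{ef}$, and the durations of the links do not depend on $w$. Let $\Omega\subset\{|v-1|\le\tau\}$. Then every smooth field that is sufficiently $C^1$-close to it, on a fixed uniform neighborhood of the links starting over $\Omega$, satisfies* (H) *over $\Omega$. The new maps and links tend uniformly to the old ones as the perturbation tends to zero.*

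PROOF. Up to translations in $w$, the links form a compact family. Near each link, transversality defines a smooth map from $\Sigma_e$ to $\Sigma_f$. Its $u$-component $\Psi$ satisfies $\Psi(s,G^u(s,u',\omega),\omega)=u'$, so $\partial\Psi/\partial u$ is invertible along the family. The perturbation changes these maps by a uniformly small amount in $C^1$. The implicit function theorem then gives new maps $G_{ef}$ that are uniformly $C^1$-close to the old ones, and the strict inequalities persist. □

Let $\mathrm{pr}$ be the nearest-point projection onto $\Omega$. It is 1-Lipschitz.

**PROPOSITION 4.2.** *Assume* (H)*, and fix $s_0=0$ and $\omega_0\in\Omega$. For every walk there is a unique sequence $(s_k,u_k,\omega_k)_{k\ge0}$, with $s_k,u_k\in B$, such that*

$$(u_k,\ s_{k+1},\ \omega_{k+1}-\omega_k)=G_{e_ke_{k+1}}(s_k,u_{k+1},\mathrm{pr}\,\omega_k).\tag{5}$$

*If two walks have the same $e_0,\dots,e_n$, their values of $\omega_n$ differ by at most $2b$, where $b=\max(1,\sup\|G^\omega\|)$.*

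PROOF. Write the last equation of (5) as $\omega_k=\omega_0+\sum_{l<k}G^\omega(s_l,u_{l+1},\mathrm{pr}\,\omega_l)$. Then (5) is a fixed point equation in the complete space of sequences with distance induced by

$$\sup_k2^{-k}\max(|s_k|,|u_k|,\|\omega_k\|).$$

If two sequences are at distance $\theta$, the arguments of the $l$th map differ by at most $2^{l+1}\theta$, and its values by at most $2^l\theta/4$. The operator is therefore a contraction of ratio $1/4$.

Now take two walks that agree up to $e_n$. Their operators differ by at most $2^{-n}\max(1,\sup_j2bj2^{-j})=2^{-n}b$. Their fixed points thus differ by at most $\frac43\,2^{-n}b$. □

Each step of (5) corresponds to a link. If $\omega_0,\dots,\omega_k\in\Omega$, the first $k+1$ links join into a true orbit.

### 4.3. Existence.

**PROPOSITION 4.3.** *Given $N$ and $\sigma>0$, there are $\gamma,\rho,\tau>0$ and a convex function $V_0$ on $\mathbb R^r$ with the following properties.*

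(i) *The system $\dot q=p$, $\dot p=-\nabla V_0(q)$ satisfies* (H) *over $\{|v-1|\le\tau\}$ for a suitable norm, and $V_0(q)=0$ at the points of the sections with $s,u\in B$.*

(ii) *There are disjoint compact sets $Q_1,\dots,Q_N$ and disjoint compact sets $P_1,\dots,P_N$ such that every link of a reversal on edge $k$ spends more than a fraction $1-\sigma$ of its time in the interior of $Q_k\times P_k$.*

PROOF. *Reflection in a soft sphere.* Let $\varphi$ be smooth and convex on $[0,\infty)$, zero on $[0,1]$ and positive beyond. Consider a particle in the potential $\varphi(|\hat q|)$. Suppose that it crosses the unit ball with velocity $vd$ on the line $b+\mathbb Rd$, where $|d|=1$ and $b\perp d$.

For $b=0$ and $v=1$, it leaves the ball and comes back. We take $\varphi$ so steep that this excursion lasts less than $1/4$. The same then holds for $|b|\le b_0$ and $|v-1|\le\tau$, with suitable $b_0,\tau\in(0,1/4)$. The particle returns with velocity $vd'$ on a line $b'+\mathbb Rd'$, where $b'\perp d'$. The pair $(b',d')$ is smooth in $(b,d,v)$, and $|b'|=|b|$ by conservation of angular momentum.

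The motion takes place in the plane of $d$ and $b$. Measure polar angles from $d$ towards $b$. The particle leaves the ball at the angle $\theta=\arcsin|b|$. During the excursion its polar angle decreases by

$$\psi=v|b|\int|\hat q|^{-2}dt\le\theta/2,$$

and $-d'$ has polar angle $2\theta-\psi$. Two facts follow.

(a) During the excursion, $\hat q/|\hat q|$ stays on the short arc from $d$ to $-d'$.

(b) At $b=0$, we have $d'=-d$ and $\partial d'/\partial b=-(2-v\int|\hat q|^{-2}dt)\,\mathrm{Id}$ on $d^\perp$. This map is invertible.

For a transition $e\to f$, the angle between $d_e$ and $-d_f$ is at most $\gamma$. By (b) and rotation invariance, we can fix $\tau$ and $\gamma$ so small that

$$d'(b,d_e,v)=d_f\tag{6}$$

has a solution $b$ with $|b|<b_0$, smooth in $v$, at which $\partial d'/\partial b$ is invertible.

*The links.* Let $\mathcal P$ be the convex hull of $a_0,\dots,a_N$, and put

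$$V_0(q)=\varphi(\operatorname{dist}(q,\mathcal P)/\rho).$$

This function is convex. Consider a transition $e\to f$ at the vertex $a=e^+$. Use the variable $\hat q=(q-a)/\rho$ and the time $t/\rho$.

The line with coordinates $(s,u)$ on $\Sigma_e$ passes through $\hat q=u$. Its direction $d$ is that of $e^+-e^-+\rho(u-s)$. Reflect it as above, and let $s'$ be the point where the new line meets $d_f^\perp$. The new line has coordinates $(s',u')$ on $\Sigma_f$ exactly when

$$d'=\frac{f^+-f^-+\rho(u'-s')}{|f^+-f^-+\rho(u'-s')|}.$$

This equation for $u$ is smooth in $(s,u',v,\rho)$, also at $\rho=0$, where it reduces to (6) with $b=u$. For small $\rho$, the implicit function theorem gives $(u,s')=(G^u,G^s)(s,u',v)$, with both components of norm less than $1/3$. The derivatives in $(s,u')$ are $O(\rho)$, and those in $v$ are bounded. The speed is unchanged, so $G^\omega=0$. Hence (H2) holds if the norm of $v$ is a large multiple of $|v|$.

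We check that these curves are orbits for $V_0$. Their straight parts lie in the convex open set $\{\operatorname{dist}(q,\mathcal P)<\rho\}$, where $V_0=0$. So do the points of the sections with $s,u\in B$. Any two vertices make an angle of at least $2\gamma$, so $\operatorname{dist}(q,\mathcal P)=|q-a|$ on the open cone where $q-a$ makes an angle less than $\gamma$ with $a$. Both $d$ and $-d'$ make an angle $\gamma/2+O(\rho)$ with $a$. By (a), the excursion stays in that cone.

The curves are therefore orbits, and $V_0$ is smooth near them. They last $2\cos(\gamma/2)/v+O(\rho)\in(1,3)$. This proves (i).

As $\rho\to0$, the position along a link of a reversal tends uniformly to a motion at constant speed, from the midpoint of the edge to one end and back. Outside a time interval of length $O(\rho)$, the momentum is $\pm vd_e+O(\rho)$. Let $P_k$ be a thin compact neighborhood of $\{\pm vd_e;\ |v-1|\le\tau\}$, where $e$ orients edge $k$. Remove from edge $k$ short intervals around the finitely many points where it meets other edges, and let $Q_k$ be a thin compact neighborhood of the rest. With these sets fixed, (ii) holds for small $\rho$. □

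## 5. Prescribed limit sets.

**THEOREM 5.1.** *Let $A$ be a zero-sum game with $r\ge2$, and let $\mathcal C\subset E^\circ$ be compact. There is an extension of $A$, by mixed strategies with rational weights, with the following property. For every continuum $\Lambda\subset\mathcal C$, some interior replicator orbit of the extension has a time average $\tilde Z_t$ such that the limit set of $\pi(\tilde Z_t)$ is $\Lambda$.*

The proof occupies this section. Its steering step uses the approachability argument of Blackwell [5]. It is also akin to the theorem of Sigmund [20], which realizes continua of invariant measures as limit sets in systems with specification.

### 5.1. The extension.

Define the linear space

$$W=\Big\{(x,y)\in\mathbb R^I\times\mathbb R^J;\ \sum_ix^i=\sum_jy^j=0,\ \alpha x=\beta y=0\Big\}.$$

Then $E\subset z^*+W$. The set $\mathcal C'=\operatorname{conv}(\mathcal C\cup\{z^*\})$ is compact and lies in $E^\circ$. Hence we can choose $\kappa>0$ and points

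$$\hat z_k=(\hat x_k,\hat y_k)\in z^*+W,\qquad k=1,\dots,N,$$

with positive essential coordinates, whose convex hull contains the closed $4\kappa$-neighborhood of $\mathcal C'$ in $z^*+W$. These points belong to $M$, but they need not be equilibria.

Apply Proposition 4.3 with this $N$ and $\sigma=\kappa/10$. Let $\mathcal K$ be a closed ball such that $\mathcal K^2$ contains all links in its interior. Mollify $V_0$ and add a small multiple of $|q|^2$. The resulting function $V$ has positive definite Hessian. It is as close to $V_0$ as we wish, uniformly on $\mathcal K$ and in $C^2$ near the links.

Apply Proposition 3.1 to $|p|^2/2$ and to $V$, with the same $\lambda$ and a small tolerance. This gives grids $\mathcal G^1,\mathcal G^2$, regarded as disjoint index sets, and constants $c_g$. Let $k(g)$ be the index of a nearest set $P_k$ if $g\in\mathcal G^1$, and of a nearest set $Q_k$ if $g\in\mathcal G^2$.

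Since $\alpha x^*=\beta y^*=0$, the maps $\alpha,\beta$ have linear right inverses $\alpha^-,\beta^-$ whose values have coordinate sum zero. The new strategies are

$$m_g=\hat x_{k(g)}+\varepsilon\alpha^-g\quad(g\in\mathcal G^1),\qquad n_g=\hat y_{k(g)}-\varepsilon\beta^-\nabla V(g)\quad(g\in\mathcal G^2).$$

Take $\varepsilon$ so small that they are mixed strategies with supports $I$ and $J$, at distance less than $\sigma$ from $\hat x_{k(g)}$ and $\hat y_{k(g)}$.

Multiply $A$ by $\lambda/\varepsilon^2$. This is a linear change of time and does not affect the limit sets of averages. With $\xi=\alpha/\varepsilon$ and $\eta=-\beta/\varepsilon$, we now have

$$x_IAy_J=-\lambda\langle\xi x_I,\eta y_J\rangle,\tag{7}$$

together with $\xi m_g=g$ and $\eta n_g=\nabla V(g)$.

Adjoin the original essential pure strategies to the families $(m_g)$ and $(n_g)$, with very negative constants $c_g$. Put

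$$H(q,p)=\frac1\lambda\log\sum_g e^{c_g+\lambda\langle\xi m_g,p\rangle}+\frac1\lambda\log\sum_g e^{c_g+\lambda\langle\eta n_g,q\rangle},$$

where the sums run over the essential rows and the essential columns respectively. Let $x(p)$ and $y(q)$ be the means of the $m_g$ and the $n_g$ under the corresponding logit weights. The Hamiltonian system of $H$ is

$$\dot q=\xi x(p),\qquad\dot p=-\eta y(q).\tag{8}$$

By Proposition 3.1(i), it can be made arbitrarily $C^1$-close to the system of Proposition 4.3 near the links. We can therefore arrange the following three properties.

(A) System (8) satisfies (H) over $\{|v-1|\le\tau\}$, with links in the interior of $\mathcal K^2$.

(B) On $\mathcal K^2$, $H$ differs from $|p|^2/2+V_0(q)+\text{const}$ by less than $\tau/8$.

(C) Along every link of a reversal on edge $k$, the average of $(x,y)$ is at distance less than $\kappa$ from $\hat z_k$.

Indeed, (A) follows from Proposition 4.1, and (B) follows by integrating Proposition 3.1(i). For (C), note that Proposition 4.3(ii) persists for nearby links, by compactness. On $Q_k\times P_k$, Proposition 3.1(ii) lets each player put weight at least $1-2\sigma$ on the new strategies with $k(g)=k$. There we have $|(x,y)-\hat z_k|<6\sigma$. Since $M$ has diameter at most $2$, the average is within $8\sigma$ of $\hat z_k$.

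Properties (A)–(C) survive small changes of the new strategies inside $\Delta(I)$ and $\Delta(J)$, so we make their weights rational. Together with the inessential pure strategies of $A$, these families define the extension. It does not depend on $\Lambda$.

### 5.2. Explicit representation of interior orbits.

Interior orbits must also give weight to the inessential strategies. Introduce a parameter $\delta>0$ and the variable $w=(\mu,S)$. Here $S\in\mathbb R^{K^1}\times\mathbb R^{K^2}$, and $\mu$ has one coordinate for each essential strategy of the extension. Give the weights

$$e^{c_g+\lambda\langle\xi m_g,p\rangle+\delta\mu^g},\qquad e^{c_g+\lambda\langle\eta n_g,q\rangle+\delta\mu^g},\qquad\delta^2e^{\zeta_l(S)}\tag{9}$$

to the essential rows, the essential columns, and the inessential strategies respectively. Normalizing for each player gives an interior state $\tilde z$ of the extension. Put $(x,y)=\pi(\tilde z)$ and consider

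$$\begin{gathered}\dot q=\xi x_I,\qquad\dot p=-\eta y_J,\qquad\dot S=(x,y),\\ \dot\mu^g=\delta^{-1}m_gAy_\perp\ \text{ (rows)},\qquad\dot\mu^g=-\delta^{-1}x_\perp An_g\ \text{ (columns)}.\end{gathered}\tag{10}$$

By (7), the logarithmic derivative of each weight in (9) is the current payoff of its strategy. Thus every solution of (10) gives an interior replicator orbit $\tilde z_t$. If $S$ starts at $0$, then $\pi(\tilde Z_t)=S(t)/t$.

At $\delta=0$, system (10) becomes (8), supplemented by $\dot\mu=0$ and $\dot S=(x(p),y(q))$. This field does not depend on $w$. The increments of $w$ along links are bounded and have bounded derivatives. So (H) still holds if $w$ receives a small enough weight in the norm of $\omega=(v,w)$. Fix such a norm.

For a number $\bar\zeta>0$, to be chosen in §5.4, let

$$\Omega=\{|v-1|\le\tau,\ \ |\mu|\le1,\ \ \zeta_l(S)\le\bar\zeta\text{ for all inessential }l\}.$$

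On a uniform neighborhood of the links starting over $\Omega$, we have $(q,p)\in\mathcal K^2$ and $|\mu|\le2$, and the $\zeta_l(S)$ are bounded above. On this neighborhood the inessential weights and their derivatives are $O(\delta^2)$. Hence (10) is $O(\delta)$-close in $C^1$ to the field at $\delta=0$.

By Proposition 4.1, if $\delta$ is small enough given $\bar\zeta$, then (10) satisfies (H) over $\Omega$ as well as (C). Moreover, $\sup\|G^\omega\|$ exceeds its value at $\delta=0$ by at most $1$. Under this proviso, the constants $C_1,\dots,C_4$ below depend neither on $\bar\zeta$ nor on $\delta$.

### 5.3. Choice of the walk.

Let $\Lambda\subset\mathcal C$ be a continuum. There is a path $\ell(t)$ in $\operatorname{conv}\Lambda$ with limit set $\Lambda$ and $|\dot\ell|\le\kappa/(1+t)$. If $\Lambda$ is a point, take $\ell$ constant. Otherwise, concatenate for $n=1,2,\dots$ finite $1/n$-chains in $\Lambda$ that are $1/n$-dense. Join consecutive points by segments, and travel at speed $\kappa/(1+t)$.

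With $h(t)=\sqrt{1+t}-1$, define the target

$$\Gamma(t)=(t-h(t))\,\ell(t)+h(t)\,z^*.$$

The limit set of $\Gamma(t)/t$ is $\Lambda$. The second term serves to keep the inessential strategies small: by (3), for some $c>0$,

$$\zeta_l(\Gamma(t))\le-c\,h(t).\tag{11}$$

The derivative $\dot\Gamma=(1-\dot h)\ell+\dot hz^*+(t-h)\dot\ell$ lies in $z^*+W$, within $\kappa$ of $\mathcal C'$. Therefore, if $D\in W$ and $k$ minimizes $\langle\hat z_k,D\rangle$, then

$$\langle\hat z_k-\dot\Gamma(t),D\rangle\le-3\kappa|D|\quad\text{for almost all }t.\tag{12}$$

Apply Proposition 4.2 with $\omega_0=(1,0,0)$. For a given walk, write $\omega_i=(v_i,\mu_i,S_i)$. Let $t_i$ be the total duration of the first $i$ links, which is also the sum of player 1's coordinates of $S_i$. With $\Pi$ the orthogonal projection onto $W$, define the error

$$D_i=\Pi(S_i-\Gamma(t_i)).$$

Since $(x,y)$ and $\dot\Gamma$ lie in $M$, we have $|D_{i+1}-D_i|\le6$. By Proposition 4.2, modifying the walk after $e_i$ changes $D_i$ by at most a constant $C_1$.

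Choose $n$ with $2\kappa(n-N)\ge C_1+6N+1$. Starting from any $e_0$, we build the walk in blocks of $n$ transitions. Suppose that $e_0,\dots,e_{jn}$ have been chosen. Let $\bar D_j$ be the value of $D_{jn}$ when the walk is continued by reversals forever, and let $k$ minimize $\langle\hat z_k,\bar D_j\rangle$. In the next block, reach edge $k$ in at most $N$ transitions and then make only reversals.

By (C) and (12), the increment of the error during each of these reversals has scalar product at most $-2\kappa|\bar D_j|$ with $\bar D_j$. Consequently,

$$\langle\bar D_{j+1}-\bar D_j,\bar D_j\rangle\le\big(C_1+6N-2\kappa(n-N)\big)|\bar D_j|\le-|\bar D_j|.$$

Also $|\bar D_{j+1}-\bar D_j|\le C_2:=C_1+6n$, so

$$|\bar D_{j+1}|^2\le|\bar D_j|^2-2|\bar D_j|+C_2^2.$$

Since $\bar D_0=0$, it follows that $|\bar D_j|\le C_2^2/2+C_2$ for all $j$. The resulting infinite walk therefore satisfies

$$|D_i|\le C_3\quad\text{for all }i.\tag{13}$$

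### 5.4. End of the proof.

It remains to show that $\omega_i\in\Omega$ for all $i$, so that the links form a true orbit. Suppose that $\omega_0,\dots,\omega_i\in\Omega$. We then have a solution of (10) on $[0,t_{i+1}]$, along which $(q,p)\in\mathcal K^2$ and $|\mu|\le2$. Let $\chi_t$ be its total inessential weight, and let $T\le t_{i+1}$ be maximal with $\int_0^T\chi_t\,dt\le1$.

For $t\le T$, consider the vector $S(t)-\Gamma(t)$.

- Its projection onto $W$ is bounded by $C_3+6$, by (13).
- Each player's coordinates sum to zero.
- Its inessential coordinates lie in $[0,1]$.
- The images of its essential parts under $\xi$ and $\eta$ are $q(t)-q(0)$ and $p(0)-p(t)$, which are bounded.

By the definition of $W$, these linear data determine the vector. Hence

$$|S(t)-\Gamma(t)|\le C_4\qquad(t\le T).\tag{14}$$

Fix $\bar\zeta>0$ at least as large as $C_4$ times the norm of each form $\zeta_l$. By (11) and (14),

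$$\zeta_l(S(t))\le\bar\zeta-c\,h(t).$$

The essential weights in (9) are bounded below, so $\chi_t=O(\delta^2e^{-ch(t)})$. Thus $\int_0^T\chi_t\,dt=O(\delta^2)$, uniformly in $i$. For small $\delta$ this forces $T=t_{i+1}$. In particular $\zeta_l(S_{i+1})\le\bar\zeta$, and (10) gives $|\mu_{i+1}|=O(\delta)\le1$.

To control the speed, let $H_\delta$ be $H$ with each $c_g$ replaced by $c_g+\delta\mu^g$. Then $H_\delta=H+O(\delta)$. Let $\bar x,\bar y$ be $x_I,y_J$ normalized to total mass one. Along (10),

$$\lambda\dot H_\delta=\bar xAy-xA\bar y=O(\chi_t).$$

So $H$ changes by $O(\delta)$ on $[0,t_{i+1}]$. Since $V_0$ vanishes at both ends of the orbit, (B) yields

$$|v_{i+1}-1|\le|v_{i+1}^2-1|\le\tau/2+O(\delta)\le\tau.$$

Therefore $\omega_{i+1}\in\Omega$, for a choice of $\delta$ that does not depend on $i$.

By induction we obtain an interior replicator orbit satisfying (14) for all $t\ge0$. The limit set of $\pi(\tilde Z_t)=S(t)/t$ is then that of $\Gamma(t)/t$, namely $\Lambda$. □

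## 6. Consequences for games.

(1) *If a zero-sum game has a completely mixed equilibrium and $r\ge2$, the projected limit sets of interior time averages in its extensions are exactly the ICT sets of* (BRD) *contained in $\operatorname{int}M$.* Indeed, $E^\circ=E\cap\operatorname{int}M$ in this case, and Proposition 2.1 and Theorem 5.1 give the two inclusions. For these games, interiority is the only condition that can be added to [11, Proposition 5.1] in terms of the reduced normal form.

(2) *All interior time averages converge in all extensions of a zero-sum game if and only if $r\le1$.* Here the averages are taken in the extension itself. Sufficiency is Proposition 2.1. If $r\ge2$, duplicate an essential row. The new game has a segment of equilibria with maximal support, to which Theorem 5.1 applies, and its extensions are extensions of $A$. Thus averages converge in every extension of matching pennies, whereas rock–paper–scissors has an extension with rational payoffs and a divergent time average.

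(3) *For each $d$ there is one zero-sum game in which every continuum of $\mathbb R^d$ is, up to similarity, the image of a limit set under one fixed linear map.* Add $d$ rows of zeros to the standard rock–paper–scissors matrix. All strategies are essential, $r=2$, and $E$ has dimension $d$. Take for $\mathcal C$ a $d$-dimensional ball in $E^\circ$.

(4) *Interior time averages can diverge in a symmetric zero-sum game played within one population.* Take a game $A$ with a divergent average, as in (2). On pairs of strategies, define the antisymmetric matrix $\hat A_{(i,j),(i',j')}=A_{ij'}-A_{i'j}$. If $(x_t,y_t)$ solves (1), then $x_t\otimes y_t$ solves the one-population replicator equation for $\hat A$. The marginals of its time average form $Z_t$.

## 7. Comments.

When there is a completely mixed equilibrium, the orbits with divergent averages form a null set. In that case the function $R$ of §2 is a constant of motion, with compact sublevel sets in $\operatorname{int}M$. The flow preserves Lebesgue measure in logarithmic coordinates (see [9], [14]). Birkhoff's theorem then gives convergence of $Z_t$ for almost every initial state.

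The extension in Theorem 5.1 must in general depend on $\mathcal C$. Consider the game of §6(3) with two zero rows. In any fixed extension, the total frequencies of the copies of these two rows keep a constant ratio along each orbit. A projected average that is close enough to one of these pure rows puts more than half of its weight on copies of that row. Hence no orbit has projected averages very close to both rows, although $E^\circ$ contains segments that come arbitrarily close to both.

Finally, our extensions are large. If $r\ge2$, then $|I|,|J|\ge3$, and if both sets have three elements the equilibrium is unique. So interior averages converge in all zero-sum games of size $2\times n$ or $3\times3$. We do not know whether they can diverge in a $3\times4$ game.
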